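\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[authoryear, round]{natbib}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A logarithmic limit to the efficiency ordering of $k$-price auctions with multiple objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of $m\geq 2$ objects to $n$ agents through simultaneous $k$-price auctions, under complete information and with arbitrary monotone valuations over bundles. As with one object, raising $k$ from $2$ to $n$ can only remove pure-strategy Nash equilibrium outcomes, but it may now remove all of them. When $n\geq 4m$, we show that the largest $k$ for which a pure equilibrium always exists is $\Theta(n/\log m)$. Without any restriction on $m$, guaranteeing a pure equilibrium for $k\geq 3$ requires $\Omega(k\log m)$ agents, and $O((k+\log m)\log^2 m)$ agents are enough.
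\end{abstract}

\section{Introduction}

We consider a seller who offers $m$ objects to $n$ agents by running a separate sealed-bid $k$-price auction for each object, all at the same time. Valuations are commonly known, and the objects may be substitutes or complements. For a single object and distinct valuations, \citet{goel} show that the $k$-price auction prevents exactly the $k-2$ agents with the lowest valuations from winning in a pure equilibrium. Every increase in $k$ therefore improves worst-case welfare, all the way to $k=n$. We ask how far this improvement can be carried when there are many objects.

The ordering survives in weak form, because the sets of equilibrium outcomes are nested. What limits it is existence. We construct a market with identical agents and $2^\ell-1$ identical objects that has no pure equilibrium for any $k\geq 3$ with $k-1\geq 2n/\ell$. Our main result is that, when agents are numerous, no market is much worse. For all monotone valuations over fewer than $2^L$ objects, a pure equilibrium exists whenever $k-1\leq (n-3m)/(2L)$. Thus, for $n\geq 4m$ and $m\geq2$, the largest $k$ that guarantees an equilibrium is of order $n/\log m$, and the ratio between our two bounds tends to four as $m$ and $n/m$ grow. We also show that $1200L^2(k+4L)$ agents suffice, even if they are far outnumbered by the objects. In particular, for large $n$ the third-price auction always has a pure equilibrium with up to $2^{cn^{1/3}}$ objects, for an absolute constant $c>0$, while it may have none with $2^n-1$ objects.

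The closest work is \citet{goel}, whose bid profiles we apply object by object. Earlier, \citet{tauman} and \citet{mathews} studied the single-object auction in undominated strategies and in mixed strategies. With several objects, the results we know of concern first-price and second-price rules. Pure equilibria of simultaneous first-price auctions correspond, up to tie-breaking, to Walrasian equilibria \citep{bikhchandani, hassidim}. These exist under gross substitutes \citep{kelso} but not in general \citep{gul}. Simultaneous second-price auctions always have pure equilibria, and are usually studied under a restriction on overbidding \citep{christodoulou, fu}. We are not aware of an earlier existence theorem for general valuations with any $k\geq 3$.\footnote{Our characterization describes a Walrasian equilibrium in which each object is offered to only some agents. Rationing of this kind is familiar from models with rigid prices \citep{dreze, talman}. \citet{feldman} instead restore existence by bundling objects and allowing some to go unsold. \citet{beck} obtain nested equilibrium sets for auctions with package bids.}

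\section{Model}

There is a set $M$ of $m$ indivisible objects and a set $N=\{1,\dots,n\}$ of agents. Agent $i$ has a valuation $v_i:2^M\to\R_+$ with $v_i(\emptyset)=0$. We assume only that valuations are monotone: $v_i(T)\leq v_i(T')$ whenever $T\subseteq T'$. All agents know all valuations. Throughout, we fix a number
$$H>\max_{i\in N} v_i(M).$$

Let $k\in\{2,\dots,n\}$. In the \emph{simultaneous $k$-price auction}, each agent places a non-negative bid on every object. Object $j$ goes to its highest bidder, with ties going to the lowest index, and its price $p_j$ is the $k$th highest bid placed on it. An \emph{outcome} $(S,p)$ consists of a partition $S=(S_1,\dots,S_n)$ of $M$ into possibly empty bundles and a price vector $p\in\R_+^M$. Writing $p(T)=\sum_{j\in T}p_j$, agent $i$'s utility is
$$u_i=v_i(S_i)-p(S_i),$$
and welfare is $\sum_i v_i(S_i)$. By an \emph{equilibrium} we always mean a pure-strategy Nash equilibrium.\footnote{Like \citet{goel}, we allow bids above valuations and do not exclude weakly dominated strategies. The equilibria we construct use bids above valuations.}

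Given prices $p$, we say that a bundle $T$ is \emph{optimal for $i$ in $A$} if $T\subseteq A$ and $T$ maximizes $v_i(T')-p(T')$ over all $T'\subseteq A$. Finally, we let
$$\ell=\lfloor\log_2(m+1)\rfloor \qquad\text{and}\qquad L=\lceil\log_2(m+1)\rceil,$$
so that $2^\ell-1\leq m<2^L$.

\section{Results}

We begin by describing equilibrium outcomes without reference to bids. The $k-1$ highest bidders on an object can each obtain it at its current price, while everyone else can be deterred. Each agent therefore acts as a price taker on a personal \emph{menu} of objects.

\begin{proposition}
\label{prop:menus}
Let $k\in\{2,\dots,n\}$. An outcome $(S,p)$ arises in an equilibrium of the simultaneous $k$-price auction if and only if there are menus $A_1,\dots,A_n\subseteq M$ such that
\begin{enumerate}[label=(\roman*)]
\item $S_i$ is optimal for $i$ in $A_i$, for every agent $i$, and
\item every object belongs to at least $k-1$ menus.
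\end{enumerate}
The menus can be chosen so that every object belongs to exactly $k-1$ of them.
\end{proposition}

\begin{proof}
Take an equilibrium with outcome $(S,p)$. For each object, rank the agents by their bids, breaking ties by index. Let $A_i$ be the set of objects for which $i$ is among the first $k-1$. Then (ii) holds and $S_i\subseteq A_i$. Given $T\subseteq A_i$, agent $i$ can bid above the highest bid on each object in $T$ and bid $0$ elsewhere. Raising one of the $k-1$ highest bids leaves the $k$th highest unchanged, so he wins $T$ for $p(T)$. Any other object that he wins has price $0$. By monotonicity, his utility is at least $v_i(T)-p(T)$. Since the deviation is not profitable, (i) holds.

Conversely, suppose (i) and (ii) hold. Removing an object from the menu of an agent who does not receive it preserves (i), so we may assume that every object is in exactly $k-1$ menus. By (i), all utilities are non-negative, and hence all prices are below $H$. Consider the bids
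$$
b_{ij}=\begin{cases}2H & \text{if } j\in S_i,\\ H & \text{if } j\in A_i\setminus S_i,\\ p_j & \text{if } j\notin A_i.\end{cases}
$$
They produce the outcome $(S,p)$. Whatever agent $i$ bids, if he wins object $j$ he pays the $(k-1)$th highest of the other agents' bids on it. This is $p_j$ if $j\in A_i$, and at least $H$ otherwise. A deviation that wins an object outside $A_i$ thus gives negative utility, and every other deviation is unprofitable by (i).
\end{proof}

The efficiency ordering follows at once. Whenever the simultaneous $k$-price auction has an equilibrium, let $\underline W^k$ denote its lowest equilibrium welfare.

\begin{corollary}
\label{cor:order}
For every profile of valuations there is a $\bar k\in\{2,\dots,n\}$ such that the simultaneous $k$-price auction has an equilibrium if and only if $k\leq\bar k$. Moreover,
$$\underline W^2\leq \underline W^3\leq\dots\leq \underline W^{\bar k}.$$
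\end{corollary}

Indeed, condition (ii) becomes more demanding as $k$ grows, and for $k=2$ both conditions hold with $p=0$ and $A_i=S_i$. With one object, \citet{goel} show that $\bar k=n$. We now show that with many objects $\bar k$ can be a vanishing fraction of $n$.

\begin{proposition}
\label{prop:example}
For every $m$ there is a monotone valuation $v$ with the following property. If all $n$ agents have valuation $v$, $k\in\{3,\dots,n\}$, and
$$n\leq \tfrac12 (k-1)\ell,$$
then the simultaneous $k$-price auction has no equilibrium.
\end{proposition}

\begin{proof}
It is enough to treat $m=2^\ell-1$. Any further objects can be made worthless, and deleting worthless objects from all bundles and menus preserves (i) and (ii).

For non-empty $T$, let $\rho(T)$ be the largest number in $\{1,2,4,\dots\}$ that does not exceed $|T|$, and define
$$v(T)=2\rho(T)-1.$$
Bundles of sizes $1,2,3,\dots$ are thus worth $1,3,3,7,7,7,7,15,\dots$. Suppose that $k\geq3$ and that $(S,p)$ is an equilibrium outcome. Take menus as in Proposition \ref{prop:menus}, with every object in exactly $k-1$ of them. We show in three steps that $(k-1)\ell<2n$.

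\begin{enumerate}
\item \emph{All prices are positive.} Let $Z$ be the set of objects with price $0$. We claim that
$$|A_i\cap Z|<2|S_i\cap Z| \quad\text{whenever } A_i\cap Z\neq\emptyset.$$
This is clear if $A_i\cap Z\subseteq S_i$. Otherwise, pick $j\in (A_i\cap Z)\setminus S_i$. Then $S_i\neq\emptyset$, since $i$ prefers $\{j\}$ to nothing. Also $S_i\subseteq Z$, since $i$ would gain by exchanging an object with a positive price for $j$. If $|A_i\cap Z|\geq 2|S_i|$, the free bundle $A_i\cap Z$ would be worth strictly more than $S_i$. This proves the claim. If $Z$ were non-empty, summing over agents would give $(k-1)|Z|<2|Z|$, which is impossible for $k\geq 3$.

\item \emph{At least $\ell$ agents win something.} As prices are positive, the size of each non-empty $S_i$ is a power of two, since otherwise $i$ could drop an object without losing value. These sizes add up to $2^\ell-1$. Repeatedly merging two equal terms in this sum leads to the binary expansion of $2^\ell-1$, which has $\ell$ terms. The number $w$ of winners is therefore at least $\ell$.

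\item \emph{The menus require many agents.} Let $d_j=2-p_j$ and $d(T)=\sum_{j\in T}d_j$. A bundle $T$ whose size is a power of two gives utility $d(T)-1$. Writing $U=\sum_i u_i\geq0$, we obtain $d(M)=w+U$.

If $A_i\neq\emptyset$, let $T$ consist of the $\rho(A_i)$ objects of $A_i$ with the largest $d_j$. Optimality of $S_i$ gives $d(T)\leq 1+u_i$, and so
$$d(A_i)\leq \frac{|A_i|}{\rho(A_i)}\,d(T)\leq \frac{|A_i|}{\rho(A_i)}\,(1+u_i)<2(1+u_i).$$
The inequality $d(A_i)<2(1+u_i)$ also holds if $A_i=\emptyset$. Summing over agents,
$$(k-1)(w+U)<2n+2U.$$
\end{enumerate}
Since $k-1\geq 2$ and $U\geq0$, we conclude that $(k-1)\ell\leq (k-1)w<2n$.
\end{proof}

We next show that this example is close to the worst possible. The plan is to sell the objects in rounds, using new agents in each round. Within a round, we look for prices at which each object with a positive price is taken with probability one half, under a suitable lottery. One realization of the lottery supplies the buyers, and the objects left over in the various realizations supply the menus.\footnote{Pricing an object so that it sells with probability one half is an idea from prophet inequalities \citep{samuelcahn}, and \citet{correa} find item prices for that setting by a fixed-point argument. Lemma \ref{lem:prices} is the standard excess-demand argument of general equilibrium theory.} The following lemma provides the prices.

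\begin{lemma}
\label{lem:prices}
Let $R\subseteq M$ be non-empty and let $\Omega$ be a finite set. For each $\omega\in\Omega$, let $x^\omega\in[0,1]^R$ and let $P_\omega\subseteq[0,H]^R$ be closed. Suppose that the sets $P_\omega$ cover $[0,H]^R$, and that $x^\omega_j=0$ whenever some $p\in P_\omega$ has $p_j=H$. Then there are prices $p$ and a lottery $\lambda$ over $\{\omega: p\in P_\omega\}$ such that, for every $j\in R$,
$$\sum_\omega\lambda_\omega x^\omega_j\leq\frac12, \quad\text{with equality if } p_j>0.$$
\end{lemma}

\begin{proof}
Let $C(p)$ be the convex hull of $\{x^\omega:p\in P_\omega\}$. For $x\in[0,1]^R$, let $Q(x)$ be the set of $q\in[0,H]^R$ that maximize $\sum_j q_j(x_j-\frac12)$. Both correspondences have non-empty convex values and closed graphs. By Kakutani's theorem, there is a pair $(p,x)$ with $p\in Q(x)$ and $x\in C(p)$. If $x_j>\frac12$, then $p_j=H$ and hence $x_j=0$, a contradiction. If $x_j<\frac12$, then $p_j=0$. The weights that express $x$ as an element of $C(p)$ form the required lottery.
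\end{proof}

To describe the rounds, we say that a set of agents $I$ \emph{clears} a set of objects $X$ if there are prices on $X$, a partition of $X$ among $I$, and menus $A_i\subseteq X$ for $i\in I$ that satisfy (i) and (ii) for these agents and objects. An \emph{assignment} of $R$ to $I$ is a list $(T_i)_{i\in I}$ of disjoint subsets of $R$, which need not exhaust $R$. Its \emph{surplus} at prices $p$ is $\sum_{i\in I}(v_i(T_i)-p(T_i))$. We use three observations.

\begin{enumerate}[label=(\alph*)]
\item Suppose that an assignment of $R$ to $I$ has maximal surplus and leaves $Y\subseteq R$ unassigned. Then each $T_i$ is optimal for $i$ in $T_i\cup Y$. In particular, no object with price $H$ is assigned.

\item Suppose that each $T_i$ in an assignment of $R$ to $I$ is optimal for $i$ in a menu $A_i\subseteq R$, and that every object of $R$ is in at least $k-1$ of these menus. Then $I$ clears the set $X$ of objects that are assigned or have price $0$. To see this, give each unassigned free object to an agent whose menu contains it, and remove $R\setminus X$ from all menus. The bundles remain optimal, by monotonicity.

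\item If disjoint sets of agents clear disjoint sets of objects, then together they clear the union. Further agents can be added with empty menus. If $N$ clears $M$, an equilibrium exists by Proposition \ref{prop:menus}.
\end{enumerate}

\begin{proposition}
\label{prop:thick}
Let $k\geq2$. For any monotone valuations, the simultaneous $k$-price auction has an equilibrium if
$$n\geq 2(k-1)L+3m.$$
\end{proposition}

\begin{proof}
We prove by induction on $t$ that a set $I$ of agents clears a set $R$ of $r<2^t$ objects whenever $|I|\geq 2(k-1)t+3r$. The proposition is the case $t=L$. The claim is trivial if $r=0$, which covers $t=0$. So let $r\geq1$ and $t\geq 1$.

\begin{enumerate}
\item \emph{Prices.} Let $\Omega$ be the set of assignments of $R$ to $I$. For $\omega\in\Omega$, let $Y_\omega$ be the set of unassigned objects, $x^\omega$ the indicator vector of $R\setminus Y_\omega$, and $P_\omega$ the set of prices in $[0,H]^R$ at which $\omega$ has maximal surplus. By (a), Lemma \ref{lem:prices} applies. It gives prices $p$ and a lottery $\lambda$ over surplus-maximizing assignments under which every object is unassigned with probability at least $\frac12$, and exactly $\frac12$ if its price is positive. By Carath\'eodory's theorem, we may assume that the support of $\lambda$ has at most $r+1$ elements.

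\item \emph{Buyers.} The expected number of unassigned objects with positive prices is at most $r/2$. Choose $\omega^*$ in the support for which this number is at most $r/2$. The set $X$ of objects that are free or assigned in $\omega^*$ then has $|X|\geq r/2$. Every agent with a non-empty bundle in $\omega^*$ receives that bundle, which also serves as his menu. There are at most $|X|$ such agents.

\item \emph{Other menus.} For each $\omega$ in the support, we select $\lceil 2(k-1)\lambda_\omega\rceil$ agents who receive nothing in both $\omega$ and $\omega^*$. The total number required is less than $2(k-1)+r+1$, and so at most $2(k-1)+r$. For each $\omega$, at least $|I|-2r\geq 2(k-1)+r$ agents are eligible. We can therefore make the selections one at a time without using any agent twice.

An agent selected for $\omega$ receives the empty bundle and the menu $Y_\omega$. By (a), all bundles in this step and the previous one are optimal in their menus. The number of menus containing any given $j\in R$ is at least
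$$\sum_{\omega:\,j\in Y_\omega}2(k-1)\lambda_\omega\geq k-1.$$
\end{enumerate}
By (b), the agents used in steps 2 and 3 clear $X$. Their number is at most
$$|X|+2(k-1)+r\leq 2(k-1)+3|X|.$$
This leaves $r-|X|<2^{t-1}$ objects and at least $2(k-1)(t-1)+3(r-|X|)$ agents. The induction hypothesis and (c) complete the proof.
\end{proof}

The term $3m$ ensures a supply of agents who buy nothing. When objects outnumber agents there may be no such supply, and buyers must have one another's objects on their menus. The difficulty is that a buyer may want to combine these objects with his own. We handle it by dividing the objects at random among teams of agents. The next lemma controls the dependence between the teams' shares.

\begin{lemma}
\label{lem:partition}
Place each object of a finite set $R$ independently and uniformly at random in one of the sets $R_1,\dots,R_g$. For any functions $f_1,\dots,f_g:2^R\to\R_+$,
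$$\E\prod_{t=1}^g f_t(R_t)\leq\prod_{t=1}^g\left(\E\left[f_t(R_t)^2\right]\right)^{1/2}.$$
\end{lemma}

\begin{proof}
\citet{carlen} prove that the permanent of a $g\times g$ matrix is, in absolute value, at most $g!/g^{g/2}$ times the product of the Euclidean norms of its columns. Equivalently, for a uniformly random permutation $\pi$ of $\{1,\dots,g\}$ and real functions $\phi_t$,
$$\Big|\E\prod_t\phi_t(\pi(t))\Big|\leq\prod_t\left(\E\left[\phi_t(\pi(t))^2\right]\right)^{1/2}.$$
For a single object, this gives the lemma if we place the object in $R_t$ when $\pi(t)=1$. For more objects, fix $j\in R$ and condition on the placement of all the others. The single-object case bounds the conditional expectation of the product by $\prod_t\tilde f_t(R_t\setminus\{j\})$, where
$$\tilde f_t(R_t\setminus\{j\})=\left(\E\left[f_t(R_t)^2\mid R_t\setminus\{j\}\right]\right)^{1/2}.$$
Since $\E[\tilde f_t^2]=\E[f_t^2]$, the result follows by induction on $|R|$.
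\end{proof}

\begin{proposition}
\label{prop:thin}
Let $k\geq2$. For any monotone valuations, the simultaneous $k$-price auction has an equilibrium if
$$n\geq 1200L^2(k+4L).$$
\end{proposition}

\begin{proof}
Let $g=20L$ and $h=20(k+4L)$. We show that, for any non-empty $R\subseteq M$, any $gh$ agents clear a subset of $R$ with at least $|R|/4$ objects. This is enough by (c). There are agents for $3L$ such rounds, and no object remains after them because $m(3/4)^{3L}<m2^{-L}<1$.

Divide the $gh$ agents into $g$ teams of size $h$. Draw $R_1,\dots,R_g$ as in Lemma \ref{lem:partition}, and offer $R_t$ to team $t$.

\begin{enumerate}
\item \emph{Prices.} A \emph{ranking} for team $t$ is a strict total order on the assignments of $R$ to that team. It is \emph{compatible} with $p$ if higher-ranked assignments have weakly higher surplus at $p$. Given its ranking, team $t$ chooses the highest-ranked assignment that uses only objects of $R_t$. Call this assignment $\sigma_t$, and let $Y_t$ be the set of objects in $R_t$ that it leaves unassigned.

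Let $\Omega$ be the set of profiles of rankings, one for each team. Let $P_\omega$ be the closed set of prices in $[0,H]^R$ with which all rankings in $\omega$ are compatible, and let $x_j^\omega$ be the probability that $j$ is assigned when the teams use $\omega$. By (a), Lemma \ref{lem:prices} applies, and gives prices $p$ and a lottery over compatible profiles.

Now $x^\omega_j$ is a sum of $g$ terms, each of which depends on the ranking of one team only. Replacing the lottery by the product of its marginals therefore leaves the mean of $x_j^\omega$ unchanged. From here on, the rankings are drawn independently of one another and of $(R_1,\dots,R_g)$. For every $j\in R$,
\begin{equation}
\label{eq:half}
\sum_{t=1}^g\Pr(j\in Y_t)\geq\frac12,\quad\text{with equality if } p_j>0.
\end{equation}

\item \emph{What a team's choice reveals.} Define the random variable
$$\theta_{tj}=\Pr(j\in Y_t\mid\sigma_t).$$
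We claim that $\theta_{tj}\leq 1/g$. Fix a value $\sigma$ of $\sigma_t$ with positive probability. If $\sigma$ uses $j$, then $\theta_{tj}=0$. Otherwise, hold fixed the team's ranking and $R_t\setminus\{j\}$, which are jointly independent of the event $j\in R_t$. If $\sigma$ is chosen when $j$ is available, it is also chosen when $j$ is not. Hence $\Pr(\sigma_t=\sigma\mid j\in R_t)\leq\Pr(\sigma_t=\sigma)$, and Bayes' rule gives $\theta_{tj}\leq\Pr(j\in R_t)=1/g$.

\item \emph{Buyers.} Fix $j\in R$ and let $f_t(R_t)=\E[e^{-g\theta_{tj}}\mid R_t]$, where the expectation is over the ranking of team $t$. Independence of the rankings, Lemma \ref{lem:partition}, and Jensen's inequality give
$$\E\left[e^{-g\sum_t\theta_{tj}}\right]=\E\prod_t f_t(R_t)\leq\prod_t\left(\E\left[e^{-2g\theta_{tj}}\right]\right)^{1/2}.$$
We have $g\theta_{tj}\in[0,1]$ by step 2, and $e^{-2z}\leq 1-\frac45z$ for $z\in[0,1]$. By \eqref{eq:half}, the right-hand side is therefore at most
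$$\exp\Big(-\frac{2g}5\sum_t\E[\theta_{tj}]\Big)\leq e^{-g/5}.$$
Markov's inequality now yields $\Pr(\sum_t\theta_{tj}\leq\frac1{10})\leq e^{-g/10}=e^{-2L}$. Since $me^{-2L}<(2/e^2)^L<\frac13$, with probability greater than $\frac23$ we have
\begin{equation}
\label{eq:cover}
\sum_{t=1}^g\theta_{tj}>\frac1{10}\quad\text{for all } j\in R.
\end{equation}

Also by \eqref{eq:half}, the expected number of unassigned objects with positive prices is at most $|R|/2$. This number is thus at most $3|R|/4$ with probability at least $\frac13$. So we can fix a realization $(\sigma_1^*,\dots,\sigma_g^*)$ of the teams' choices for which \eqref{eq:cover} holds and at least $|R|/4$ objects are assigned or free. Let $T_i$ be the bundle of agent $i$ in this realization. These bundles are disjoint, because $R_1,\dots,R_g$ are disjoint.

\item \emph{Menus.} For each agent $i$ in each team $t$, draw a new set $Y^i$ from the conditional distribution of $Y_t$ given $\sigma_t=\sigma_t^*$, independently across agents.\footnote{Redrawing a random set from its posterior distribution is a familiar device. It appears, for instance, in the proof of the spread lemma by \citet{mossel}.} Let $A_i=T_i\cup Y^i$. This menu may contain objects that other teams have bought. However, for every possible draw, some compatible ranking chooses $\sigma_t^*$ when the available objects are those used by $\sigma_t^*$ together with $Y^i$. By (a), $T_i$ is optimal for $i$ in $A_i$.

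The number of sets $Y^i$ that contain a given $j\in R$ is a sum of independent indicators. By \eqref{eq:cover}, its mean is $\mu>h/10=2(k+4L)$. By the Chernoff bound, it exceeds $\mu/2>k$ except with probability at most $e^{-\mu/8}<e^{-L}$. Since $me^{-L}<1$, there are draws for which every object of $R$ is in at least $k-1$ menus.
\end{enumerate}
By (b), the $gh$ agents clear the objects that are assigned or free, and there are at least $|R|/4$ of these.
\end{proof}

Together, these results say how large a seller can make $k$ without knowing the valuations, if she wants to be sure that an equilibrium exists. Let $K(n,m)$ be the largest $k\in\{2,\dots,n\}$ for which the simultaneous $k$-price auction has an equilibrium for every profile of monotone valuations. Equivalently, $K(n,m)$ is the smallest possible value of $\bar k$ in Corollary \ref{cor:order}. Solving the inequalities in Propositions \ref{prop:example}, \ref{prop:thick} and \ref{prop:thin} for $k$ gives the following.

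\begin{corollary}
\label{cor:threshold}
For all $n\geq2$ and $m\geq1$,
$$\max\left\{\frac{n-3m}{2L},\ \frac{n}{1200L^2}-4L-1\right\}<K(n,m)\leq\max\left\{2,\ 1+\frac{2n}{\ell}\right\}.$$
In particular, if $n\geq4m$, then
$$\frac{n}{8L}<K(n,m)\leq\frac{3n}{\ell}.$$
\end{corollary}

Recall that with one object, the $k$-price auction excludes the bottom $k-2$ agents, and this can be nearly everyone. With $m$ objects, any $k$ that guarantees an equilibrium has $(k-2)/n<2/\ell$, and this order is attained once $n$ is large relative to $m$.\footnote{When $n\geq 4m$, the logarithmic loss is due to complementarities. Suppose that valuations are subadditive and $n\geq m$. Give each object in turn to the agent who values it most on its own among those not yet served, at a price equal to that value, and with that object as his menu. The other $n-m$ agents can have the menu $M$. An equilibrium therefore exists for every $k\leq \min\{n,n-m+2\}$.} We have not determined the exact constant, or whether the additional logarithmic factors in Proposition \ref{prop:thin} are needed when objects outnumber agents.

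We close with an example. Four agents share the valuation from Proposition \ref{prop:example} over three objects $a$, $b$ and $c$, so that one object is worth $1$ and two or three are worth $3$. There is no Walrasian equilibrium. Some agent receives nothing, so every pair would have to cost at least $3$, and the three prices would add up to at least $4.5$, more than the maximum welfare of $4$. The third-price auction, however, has the following equilibrium.
\begin{center}
\begin{tabular}{c|cccc|c}
Object & Agent 1 & Agent 2 & Agent 3 & Agent 4 & Price\\ \hline
$a$ & 8 & 1 & 4 & 1 & 1\\
$b$ & 8 & 2 & 4 & 2 & 2\\
$c$ & 1 & 8 & 1 & 4 & 1
\end{tabular}
\end{center}
Agent 1 wins $\{a,b\}$ and agent 2 wins $\{c\}$. Agents 1 and 3 have the menu $\{a,b\}$, while agents 2 and 4 have the menu $\{c\}$. The pair $\{a,c\}$ is a bargain at these prices, but any agent who tried to win it would pay $4$ for one of its two objects. If the same four agents face fifteen such objects instead of three, Proposition \ref{prop:example} shows that neither the third-price nor the fourth-price auction has an equilibrium.

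\newpage
\begin{thebibliography}{99}

\bibitem[Beck and Ott(2014)]{beck}
\textsc{Beck, M. and M. Ott} (2014): ``Nash equilibria of sealed-bid combinatorial auctions,'' working paper.

\bibitem[Bikhchandani(1999)]{bikhchandani}
\textsc{Bikhchandani, S.} (1999): ``Auctions of heterogeneous objects,'' \emph{Games and Economic Behavior}, 26, 193--220.

\bibitem[Carlen et~al.(2006)]{carlen}
\textsc{Carlen, E., E. H. Lieb, and M. Loss} (2006): ``An inequality of Hadamard type for permanents,'' \emph{Methods and Applications of Analysis}, 13, 1--18.

\bibitem[Christodoulou et~al.(2016)]{christodoulou}
\textsc{Christodoulou, G., A. Kov\'acs, and M. Schapira} (2016): ``Bayesian combinatorial auctions,'' \emph{Journal of the ACM}, 63(2).

\bibitem[Correa et~al.(2022)]{correa}
\textsc{Correa, J., A. Cristi, A. Fielbaum, T. Pollner, and S. M. Weinberg} (2022): ``Optimal item pricing in online combinatorial auctions,'' in \emph{Integer Programming and Combinatorial Optimization}.

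\bibitem[Dr\`eze(1975)]{dreze}
\textsc{Dr\`eze, J. H.} (1975): ``Existence of an exchange equilibrium under price rigidities,'' \emph{International Economic Review}, 16, 301--320.

\bibitem[Feldman et~al.(2016)]{feldman}
\textsc{Feldman, M., N. Gravin, and B. Lucier} (2016): ``Combinatorial Walrasian equilibrium,'' \emph{SIAM Journal on Computing}, 45, 29--48.

\bibitem[Fu et~al.(2012)]{fu}
\textsc{Fu, H., R. Kleinberg, and R. Lavi} (2012): ``Conditional equilibrium outcomes via ascending price processes with applications to combinatorial auctions with item bidding,'' in \emph{ACM Conference on Electronic Commerce}.

\bibitem[Goel and Zeidel(2025)]{goel}
\textsc{Goel, S. and J. Zeidel} (2025): ``An efficiency ordering of k-price auctions under complete information,'' arXiv:2507.05738.

\bibitem[Gul and Stacchetti(1999)]{gul}
\textsc{Gul, F. and E. Stacchetti} (1999): ``Walrasian equilibrium with gross substitutes,'' \emph{Journal of Economic Theory}, 87, 95--124.

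\bibitem[Hassidim et~al.(2011)]{hassidim}
\textsc{Hassidim, A., H. Kaplan, Y. Mansour, and N. Nisan} (2011): ``Non-price equilibria in markets of discrete goods,'' arXiv:1103.3950.

\bibitem[Kelso and Crawford(1982)]{kelso}
\textsc{Kelso, A. S. and V. P. Crawford} (1982): ``Job matching, coalition formation, and gross substitutes,'' \emph{Econometrica}, 50, 1483--1504.

\bibitem[Mathews and Schwartz(2017)]{mathews}
\textsc{Mathews, T. and J. A. Schwartz} (2017): ``A note on k-price auctions with complete information when mixed strategies are allowed,'' \emph{Economics Letters}, 153, 6--8.

\bibitem[Mossel et~al.(2022)]{mossel}
\textsc{Mossel, E., J. Niles-Weed, N. Sun, and I. Zadik} (2022): ``A second moment proof of the spread lemma,'' arXiv preprint.

\bibitem[Samuel-Cahn(1984)]{samuelcahn}
\textsc{Samuel-Cahn, E.} (1984): ``Comparison of threshold stop rules and maximum for independent nonnegative random variables,'' \emph{Annals of Probability}, 12, 1213--1216.

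\bibitem[Talman and Yang(2008)]{talman}
\textsc{Talman, D. and Z. Yang} (2008): ``A dynamic auction for differentiated items under price rigidities,'' \emph{Economics Letters}, 99, 278--281.

\bibitem[Tauman(2002)]{tauman}
\textsc{Tauman, Y.} (2002): ``A note on k-price auctions with complete information,'' \emph{Games and Economic Behavior}, 41, 161--164.

\end{thebibliography}

\end{document}
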